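\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\title{Locating a Community Boundary by Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown vertical line $x=p$ splits $N$ independent uniform points of the unit square into two communities. Points are joined up to distance $R_N$ within a community and up to distance $R_N'$ across the line. For radii at most $1/4$, Ameen and Maitra proved that $p$ can be estimated consistently from the points and the graph exactly when $N^2|R_N^3-(R_N')^3|\to\infty$, and they bounded the error of an explicit estimator. We give a short, self-contained proof of their full theorem. The error bound follows from exchangeability once two auxiliary points are added to the sample, and the converse follows from one application of Jensen's inequality. No variance computation or local lemma is needed, and the only geometric input is the area of an annular sector.
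\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 60D05; 05C80.

\section{Introduction}

We consider the problem of recovering a geographic border from a network that it influences, in the model of Ameen and Maitra~\cite{AM}. Let
\[
    X_i=(X_i^{(1)},X_i^{(2)}),\qquad i=1,\dots,N,
\]
be sampled independently and uniformly from $S\coloneqq[0,1]^2$. The two communities consist of the points on the two sides of the line $x=p$, where $p\in(0,1)$ is unknown. Given known radii $R_N,R_N'\ge0$, the graph has adjacency indicators
\[
    A_{ij}=
    \begin{cases}
        \1\{\|X_i-X_j\|\le R_N'\}, & \text{if the line separates $X_i$ from $X_j$},\\
        \1\{\|X_i-X_j\|\le R_N\}, & \text{otherwise}.
    \end{cases}
\]
An estimator of $p$ is a function of the data $\cD_N=\big((X_i)_{i\le N},(A_{ij})_{i<j\le N}\big)$. We write $\PP_p$ for probability when the boundary is at $p$, and we discard the null event that a point lies on the boundary.

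\subsection{Objective, Estimator and Main Result}

\begin{definition}[Consistency]
A sequence of estimators $\widetilde p_N$ is \emph{consistent on $(0,1)$} if $\widetilde p_N\to p$ in $\PP_p$-probability for each fixed $p\in(0,1)$.
\end{definition}

Suppressing the dependence on $N$, put
\[
    s\coloneqq\min\{R_N,R_N'\},\qquad
    t\coloneqq\max\{R_N,R_N'\},\qquad
    a\coloneqq t^2-s^2,\qquad
    b\coloneqq t^3-s^3 .
\]
Also put $\rho\coloneqq\min\{p,1-p\}$ and, when $a>0$,
\[
    \Delta_N\coloneqq\frac1N+\frac1{N^2a}.
\]

\paragraph{The estimator.}
Two points $u,v$ form an \emph{informative pair} if $s<\|u-v\|\le t$. For any other pair, adjacency does not depend on $p$. Let $I_{ij}$ be the open interval with endpoints $X_i^{(1)}$ and $X_j^{(1)}$. If $X_i,X_j$ is an informative pair, then the bit $Y_{ij}\coloneqq\1\{p\in I_{ij}\}$ can be read from the data: it is $A_{ij}$ when $R_N'>R_N$, and $1-A_{ij}$ when $R_N>R_N'$. The \emph{feasible set} and the estimator of~\cite{AM} are
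\begin{gather*}
    \widehat\cC_N\coloneqq\big\{z\in[0,1]:\ \1\{z\in I_{ij}\}=Y_{ij}\text{ for all informative pairs }X_i,X_j\big\},\\
    \widehat p_N\coloneqq\tfrac12\big(\inf\widehat\cC_N+\sup\widehat\cC_N\big).
\end{gather*}
This is well defined because $p\in\widehat\cC_N$.

\paragraph{Main result.}
We reprove \cite[Theorem~1.3]{AM}, with an explicit value for its constant.

\begin{theorem}[Ameen and Maitra]\label{thm:main}
Let $0\le R_N,R_N'\le1/4$.
\begin{enumerate}[label=\textup{(\alph*)}]
    \item Suppose that $N^2|R_N^3-(R_N')^3|\to\infty$. Then $\widehat p_N$ is consistent on $(0,1)$, and for all fixed $p\in(0,1)$ and $M\ge1$,
    \[
        \PP_p\left(|\widehat p_N-p|>2M\left[\frac1N+\frac1{N^2|R_N^2-(R_N')^2|}\right]\right)\le\frac{C_p}{M}
    \]
    once $N$ is large enough, where $C_p=8\pi/\min\{p,1-p\}$.
    \item Suppose that $N^2|R_N^3-(R_N')^3|\not\to\infty$. Then every sequence of estimators fails to be consistent on $(0,1)$.
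\end{enumerate}
\end{theorem}

\begin{remark}
The bound in (a) holds as soon as $8M\Delta_N/t\le\rho$. It is therefore uniform over $p$ in a compact subset of $(0,1)$, as in \cite[Remark~1.4]{AM}.
\end{remark}

\subsection{Related literature}

Community detection in the stochastic block model is surveyed in~\cite{Abbe}. Spatial versions include~\cite{ABS,GMPS,GNW}; in those models, the community of a vertex is not determined by its position. The only earlier proof of Theorem~\ref{thm:main} that we know is the original one~\cite{AM}. It develops three lemmas on chords of annuli and crossing probabilities. It then proves (a) by a covariance analysis and Chebyshev's inequality, and (b) by the quantitative Lov\'asz local lemma.

We keep the two elementary reductions of~\cite{AM}. In (a), it suffices to find informative pairs that cross the boundary and have an endpoint close to it. In (b), one compares the boundaries $1/4$ and $3/4$, following Le Cam's two-point method~\cite{LeCam}. The remaining steps are replaced. The three geometric lemmas give way to the observation that one sector fits inside the square (Lemma~\ref{lem:sector}). The second moment method gives way to the fact that an edge has only two endpoints (Lemma~\ref{lem:exchange}). The local lemma gives way to Jensen's inequality.

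The devices we use are classical. Adding a point to a sample and appealing to symmetry is the leave-one-out argument of learning theory~\cite{HLW}, and it also underlies the sampling lemma of G\"artner and Welzl~\cite{GW}. Lemma~\ref{lem:exchange} is a variant with two added points. Up to constants, its conclusion is what the second moment method gives, so the gain is in the proof. Our use of Jensen's inequality is the convexity bound for common neighborhoods familiar from K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST}. No result from these papers is assumed below.

\section{Preliminaries: A sector estimate}

Fix $p\in(0,1)$ and $\delta>0$. An informative pair is a \emph{right witness} if its points can be named $u,v$ so that
\[
    u^{(1)}<p<v^{(1)}<p+\delta .
\]
It is a \emph{left witness} if they can be named so that $p-\delta<u^{(1)}<p<v^{(1)}$. Our first lemma bounds the chance of drawing such a pair.

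\begin{lemma}[Witness probability]\label{lem:sector}
Let $0\le s<t\le1/4$ and $0<\delta\le\rho t/4$. Two independent uniform points of $S$ form a right witness with probability at least $\rho a\delta/2$. The same holds for left witnesses.
\end{lemma}

\begin{proof}
The annular sector
\[
    \Gamma\coloneqq\Big\{(-r\sin\theta,\,r\cos\theta):\ \sqrt{(s^2+t^2)/2}\le r\le t,\ \ \rho\le\theta\le3\rho\Big\}
\]
has area $\rho a/2$. On $\Gamma$ we have $t/2\le r\le1/4$, and $\theta/2\le\sin\theta\le\theta$ because $\theta\le3/2<\pi/2$. Hence
\[
    \delta\le\rho t/4\le r\sin\theta\le\rho,\qquad 0\le r\cos\theta\le1/4 .
\]
So if $v\in(p,p+\delta)\times[0,1/2]$ and $u\in v+\Gamma$, then $u\in(0,p)\times[0,1]$, and $u,v$ is a right witness in $S$. Either of the two random points may play the role of $v$, so the probability is at least $2\cdot(\delta/2)\cdot(\rho a/2)$. The reflection $(x,y)\mapsto(1-x,y)$ preserves $\rho$ and gives the claim for left witnesses.
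\end{proof}

\section{A lemma on samples with no related pair}

We next pass from a single pair to the whole sample. This step involves no geometry, so we state it for an arbitrary relation. The two cases of the proof produce the two terms of $\Delta_N$.

\begin{lemma}[Two extra points]\label{lem:exchange}
Let $X_1,X_2,\dots$ be independent and identically distributed, and let $\sim$ be a symmetric measurable relation with
\[
    \PP(X_1\sim X_2)=q>0,\qquad \PP(x\sim X_1)\le d\quad\text{for every }x .
\]
Let $H_n$ be the graph on $\{1,\dots,n\}$ in which distinct $i,j$ are adjacent when $X_i\sim X_j$. Then, for every $N\ge1$,
\[
    P_N\coloneqq\PP(H_N\text{ has no edge})\le\frac1q\left(\frac2{N^2}+\frac{4d}{N}\right).
\]
\end{lemma}

\begin{proof}
Consider the event that $H_N$ has no edge and $X_{N+1}\sim X_{N+2}$. By independence, its probability is $qP_N$. We split it into two cases.
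\begin{itemize}
    \item Case 1: neither $N+1$ nor $N+2$ has a neighbor in $\{1,\dots,N\}$. Then $\{N+1,N+2\}$ is the only edge of $H_{N+2}$. At most one pair can be the only edge of a graph, so by exchangeability this has probability at most $1/\binom{N+2}{2}\le2/N^2$.

    \item Case 2: one of them, say $N+1$, has such a neighbor. Then $H_{N+1}$ has an edge, and the vertex $N+1$ lies on all of its edges. At most two vertices of a graph can have this property, so by exchangeability it has probability at most $2/(N+1)$. Given $X_1,\dots,X_{N+1}$, the further requirement $X_{N+1}\sim X_{N+2}$ has probability at most $d$. Allowing for both choices of the vertex, this case has probability at most $4d/N$.
\end{itemize}
Adding the two bounds gives $qP_N\le2/N^2+4d/N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Since $b-ta=s^2(t-s)$ lies between $0$ and $ta$, we have
\begin{equation}\label{eq:scales}
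    ta\le b\le2ta .
\end{equation}

\noindent (a) Take $N$ large enough that $s<t$, and let $0<\delta\le\rho t/4$. Every feasible point lies in the interval $I_{ij}$ of every witness $X_i,X_j$. So if the sample contains both a right and a left witness, then $\widehat\cC_N\subseteq(p-\delta,p+\delta)$, and hence $|\widehat p_N-p|\le\delta$.

Apply Lemma~\ref{lem:exchange} to the relation of forming a right witness, and again to that of forming a left witness. Lemma~\ref{lem:sector} gives $q\ge\rho a\delta/2$. We may take $d=\pi a$, the area of an annulus with radii $s$ and $t$. Thus
\begin{equation}\label{eq:finite}
    \PP_p\big(|\widehat p_N-p|>\delta\big)
    \le2\cdot\frac{2}{\rho a\delta}\left(\frac2{N^2}+\frac{4\pi a}{N}\right)
    \le\frac{16\pi\Delta_N}{\rho\,\delta}
    \qquad\text{for }0<\delta\le\frac{\rho t}4 .
\end{equation}
By~\eqref{eq:scales} and the hypothesis, $(Nt)^2\ge N^2ta\to\infty$, so
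\[
    \frac{\Delta_N}{t}=\frac1{Nt}+\frac1{N^2ta}\longrightarrow0 .
\]
Hence $\delta=2M\Delta_N$ is allowed in~\eqref{eq:finite} for large $N$, and it gives the bound $8\pi/(\rho M)$. For consistency, fix $0<\varepsilon\le\rho/4$ and take $\delta=\varepsilon t\le\varepsilon$. The right side of~\eqref{eq:finite} then tends to $0$.

\bigskip
\noindent (b) By~\eqref{eq:scales}, there is $\Lambda<\infty$ such that $N^2ta\le\Lambda$ for infinitely many $N$. We consider only those $N$. Let $W\coloneqq(1/4,3/4)\times[0,1]$, a strip of area $1/2$. Take $U_1,\dots,U_N$ uniform in $W$ and $V_1,\dots,V_N$ uniform in $S\setminus W$, all independent. Generate the locations by letting independent fair coins decide whether $X_i=U_i$ or $X_i=V_i$. Define
\[
    E\coloneqq\{\text{no pair }U_i,V_j\text{ is informative}\}.
\]
A pair is separated by exactly one of the lines $x=1/4$ and $x=3/4$ only if it has exactly one point in $W$. Therefore, on $E$, the two boundaries produce the same data.

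For $U_1,V_1$ to be informative, $U_1$ must be within distance $t$ of one of the two lines, and $V_1$ must fall in the annulus of area $\pi a$ around $U_1$. Both points have density $2$ on their supports, so this has probability at most $4t\cdot2\pi a\le8\pi\Lambda/N^2$. Let
\[
    Z\coloneqq\PP\big(\text{no pair }U_i,V_1\text{ is informative}\ \big|\ U_1,\dots,U_N\big).
\]
A union bound over $i$ gives $\EE Z\ge1-8\pi\Lambda/N$. The $V_j$ remain independent and identically distributed given the $U_i$, so for $N>8\pi\Lambda$ Jensen's inequality yields
\[
    \PP(E)=\EE\big[Z^N\big]\ge(\EE Z)^N\ge\Big(1-\frac{8\pi\Lambda}{N}\Big)^N\longrightarrow e^{-8\pi\Lambda}>0 .
\]
On $E$, any estimator $\widetilde p_N$ returns the same value under both boundaries, and that value is at distance at least $1/4$ from one of them. Consequently,
\[
    \PP_{1/4}\big(|\widetilde p_N-\tfrac14|\ge\tfrac14\big)+\PP_{3/4}\big(|\widetilde p_N-\tfrac34|\ge\tfrac14\big)\ge\PP(E).
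\]
The left side does not tend to $0$, so $\widetilde p_N$ is not consistent on $(0,1)$. \qed

\section{Consequences and outlook}

The proof of Theorem~\ref{thm:main} is now complete. With a few more lines, the same arguments give an exponential tail for the error and show that the order $\Delta_N$ is optimal in the minimax sense. Exponential bounds of this kind are usually derived from Suen-type correlation inequalities~\cite{Janson}. Here it is enough to iterate the proof of Lemma~\ref{lem:exchange}.

\begin{corollary}[Tails and optimality]
Let $N\ge2$, $0\le s<t\le1/4$ and $p\in(0,1)$.
\begin{enumerate}[label=\textup{(\alph*)}]
    \item For $0<\delta\le\rho t/4$,
    \[
        \PP_p\big(|\widehat p_N-p|>\delta\big)\le2\exp\Big(-\frac{\rho\,\delta}{20\pi\Delta_N}\Big).
    \]
    \item If $p'\coloneqq p+\Delta_N/(4\pi)<1$, then every estimator $\widetilde p_N$ satisfies
    \[
        \max_{z\in\{p,p'\}}\PP_z\Big(|\widetilde p_N-z|\ge\frac{\Delta_N}{8\pi}\Big)\ge\frac14 .
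    \]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Repeat the proof of Lemma~\ref{lem:exchange} with $n\in\{0,\dots,N-2\}$ in place of $N$, where $P_0=1$. The events ``$\{i,n+2\}$ is the only edge of $H_{n+2}$'', for $1\le i\le n+1$, are disjoint and equally likely. On each of them $H_{n+2}$ has an edge and $H_{n+1}$ has none. So Case~1 has probability at most $(P_{n+1}-P_{n+2})/(n+1)$. In Case~2 with the vertex $n+1$, the graph $H_{n+1}$ has an edge and $H_n$ has none. So Case~2 has probability at most $2d(P_n-P_{n+1})$. As $P_n$ is nonincreasing,
\[
    qP_n\le\frac{1+2dN}{n+1}\,(P_n-P_{n+2}),
    \qquad\text{and hence}\qquad
    P_{n+2}\le P_n\exp\Big(-\frac{q(n+1)}{1+2dN}\Big).
\]
Apply this for $n=N-2,N-4,\dots$. The values of $n+1$ sum to $\lfloor N^2/4\rfloor\ge N^2/5$, so
\[
    P_N\le\exp\Big(-\frac{qN^2}{5(1+2dN)}\Big).
\]
For each kind of witness, $q\ge\rho a\delta/2$ and $1+2dN=1+2\pi aN\le2\pi N^2a\Delta_N$. The claim now follows as in~\eqref{eq:finite}.

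(b) Use the same locations for both boundaries. The data can differ only if some point lies between the two lines and belongs to an informative pair. This has probability at most
\[
    N(p'-p)\min\{1,\pi Na\}\le\frac{2\pi(p'-p)}{\Delta_N}=\frac12 .
\]
When the data agree, the estimator misses one of $p,p'$ by at least $(p'-p)/2$. The two error probabilities therefore sum to at least $1/2$.
\end{proof}

\paragraph{Larger radii.}
Outside Lemma~\ref{lem:sector}, the proof of Theorem~\ref{thm:main} needs only $t\le1$. For such $t$, define $\Gamma$ with the angles $\rho/2\le\theta\le\rho$ instead. It then has area $\rho a/8$, and on it $\rho t/8\le r\sin\theta\le\rho$ and $0\le r\cos\theta\le\cos(\rho/2)$. Taking $v\in(p,p+\delta)\times[0,1-\cos(\rho/2)]$ gives a witness probability of at least $(1-\cos(\rho/2))\rho a\delta/4$ whenever $\delta\le\rho t/8$. So Theorem~\ref{thm:main} holds for all radii in $[0,1]$, with a larger $C_p$. This partly answers the question in \cite[Section~5]{AM} about radii beyond $1/4$. We do not treat radii greater than $1$.

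\paragraph{Other geometries.}
Lemma~\ref{lem:exchange} depends on the model only through the numbers $q$ and $d$. It is therefore available without change in the higher-dimensional and curved-boundary settings proposed in~\cite{AM}. The remaining task there is to find witnesses that confine the feasible set and to estimate their probability.

\end{document}
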